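# Counting Basins in the Loss Landscape: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Hill-climbing is a common baseline in neural architecture search (NAS). White, Nolen, and Savani describe its behavior on a random loss landscape by two formulas, one for the expected number of local minima and one for the expected number of starting points that end near the optimum. We show that *(1)* both formulas are instances of a single identity, whose proof is a chain of two equalities, and *(2)* this identity needs no symmetry of the search space and also covers success measured against the realized global minimum. The original statement leaves a conditioning implicit, and we show that its second formula is false if this conditioning is dropped.

## 1 Introduction

Local search trains the neighbors of its current architecture, moves to the best one, and stops when none is an improvement. White et al. [2021] found this method competitive with much more elaborate NAS algorithms. To explain its performance, they model the losses as random variables on a graph, with one density for the loss of an architecture and a conditional density for the loss of a neighbor. Their main theorem, in Section 5 of their paper, expresses two expected counts as integrals against these densities.

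Their proof sets up two indicator variables and makes a computation for each. The second computation must turn a probability over *starting points* into an integral over *local minima*. This passage is motivated informally and then made in one equality, without a derivation.

We instead count an arbitrary set of architectures, one basin of attraction at a time. The set of local minima meets each basin in one point, which gives the first formula. The set of successful starting points contains each basin entirely or misses it, which gives the second. The original proof is already short, so the saving in length is modest. What we gain is that one fully justified computation replaces two, under fewer hypotheses.

**Our contributions.**

- We prove both parts of the theorem from one identity, for arbitrary densities and without vertex transitivity. The statement requires three conventions, which we make explicit, and we show that it fails without any one of them.
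- As supplements for independent losses, we bound the error caused by dropping the conditioning, and we express the basin term through the number of architectures evaluated. The main proof uses neither result.

## 2 Related Work

Local optima of random landscapes have long been counted in evolutionary biology. Kauffman and Levin [1987] observed that with independent values, a point with $s$ neighbors is a local optimum with probability $1/(s+1)$. The partition of a landscape into basins is also standard [Ochoa et al., 2008]. Franke and Krug [2012] use it to estimate the typical basin size from the number of optima. In probability, the same bookkeeping underlies the mass-transport principle [Benjamini et al., 1999] and the inversion formula of Palm theory [Last and Penrose, 2017]. Our identity is an elementary finite analogue of the latter, with basins in place of Voronoi cells.

For independent values, Orr [2003] analyzed the length of greedy walks by order statistics, and Nowak and Krug [2015] found their asymptotic mean height. Jonckheere and Sáenz [2021] studied the number of evaluations made by a descent algorithm on random graphs. Lemma 5.3 uses the order-statistics method, and it is in the spirit of the no-free-lunch theorems [Wolpert and Macready, 1997].

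The closest work is White et al. [2021], which contains the only earlier proof of the theorem that we know of. The model, the two formulas, and the idea of weighting a local minimum by the size of its preimage are theirs.

## 3 Preliminaries

The search space is a graph on a set $A$ of $n$ architectures, each with $s\ge1$ neighbors. Each $v\in A$ has a random loss $\ell(v)$, and $v^*$ denotes an architecture of least loss. An architecture is a *local minimum* if none of its neighbors has smaller loss. Local search moves to a neighbor of least loss, breaking ties by a fixed rule, until it is at a local minimum. It terminates because every move decreases the loss.

**Notation.** We write $\mathtt{LS}^*(u)$ for the output of the run started at $u$. The *full preimage* $\mathtt{LS}^{-*}(v)$ is the set of starting points whose run visits $v$, including $v$ itself. When $v$ is a local minimum, this is its *basin* $\{u\mid \mathtt{LS}^*(u)=v\}$.

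**The model.** Each $\ell(v)$ has density $\mathrm{pdf}_n$. Given $\ell(v)=x$, the loss of each neighbor of $v$ has density $\mathrm{pdf}_e(x,\cdot)$. We put
$$Q(x)=\int_x^\infty \mathrm{pdf}_e(x,y)\,dy .$$
Three conventions give the original statement a precise meaning.

**(C1)** *The lower limit of integration is a constant $a$ below which $\mathrm{pdf}_n$ vanishes.* White et al. write $\ell(v^*)$ for this number. They treat it as a fixed lower bound for the support, and take it to be $0$ for uniform losses. We reserve $\ell(v^*)$ for the realized minimum, and we prove a formula for that case as well.

**(C2)** *The basin term is conditioned on being a local minimum.* For nonnegative random variables $Z(v)$, $v\in A$, define
$$\mathbb E_x[Z(v)]=\frac1n\sum_{v\in A}\mathbb E\big[Z(v)\,\big|\,\ell(v)=x,\ v\text{ is a local minimum}\big],$$
with value $0$ where $\mathrm{pdf}_n(x)Q(x)=0$. The term written $\mathbb E[|\mathtt{LS}^{-*}(x)|]$ in the original theorem is taken to mean $\mathbb E_x[|\mathtt{LS}^{-*}(v)|]$. The original notation presumes that all $n$ summands agree, in which case the average can be omitted.

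**(C3)** *Given $\ell(v)$, the losses of the neighbors of $v$ are independent.* White et al. indicate this in a footnote, and use it when they take an $s$-th power.

## 4 Examples

Three small examples show that these conventions cannot be dropped. In the first two, the graph is a single edge and the losses are independent and uniform on $[0,1]$. Thus $n=2$, $s=1$, $a=0$, and $Q(x)=1-x$.

**The lower limit.** There is almost surely exactly one local minimum. If the integral in (5.1) below began at the realized minimum $\ell(v^*)$, the right side would be $(1-\ell(v^*))^2$, which is almost surely less than $1$.

**The conditioning.** For $\epsilon=1$ both starting points succeed, so the left side of (5.2) is $2$. Given only $\ell(v)=x$, the full preimage of $v$ has expected size $2-x$. With this value the right side would be
$$2\int_0^1(1-x)(2-x)\,dx=\frac53 .$$
Under (C2) the expected size is $2$, and the right side is $2$. The distinction matters because the recursion for preimage sizes that follows the theorem in White et al. [2021] conditions on the loss alone.

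**The independence.** On a triangle, let the logarithms of the losses be jointly Gaussian and standard, with pairwise correlation $\rho\in(0,1)$. There is almost surely exactly one local minimum. Here $Q(e^z)=\Phi\big(-z\sqrt{(1-\rho)/(1+\rho)}\big)$, where $\Phi$ is the standard normal distribution function. This tends to $1/2$ as $\rho\to1$, so by bounded convergence the right side of (5.1) tends to $3/4$.

## 5 Theoretical characterization

Equations (5.1) and (5.2) are the theorem of White et al. Equation (5.3) is its counterpart for the realized global minimum.

**Theorem 5.1.** *In the model of Section 3, for every $\epsilon\ge0$,*
$$\mathbb E\big[|\{u\mid \mathtt{LS}^*(u)=u\}|\big]=n\int_a^\infty \mathrm{pdf}_n(x)\,Q(x)^s\,dx, \tag{5.1}$$
$$\mathbb E\big[|\{u\mid \ell(\mathtt{LS}^*(u))-a\le\epsilon\}|\big]=n\int_a^{a+\epsilon}\mathrm{pdf}_n(x)\,Q(x)^s\,\mathbb E_x\big[|\mathtt{LS}^{-*}(v)|\big]\,dx, \tag{5.2}$$
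*and*
$$\begin{aligned}&\mathbb E\big[|\{u\mid \ell(\mathtt{LS}^*(u))-\ell(v^*)\le\epsilon\}|\big]\\&\qquad=n\int_a^\infty\mathrm{pdf}_n(x)\,Q(x)^s\,\mathbb E_x\big[|\mathtt{LS}^{-*}(v)|\cdot\mathbb I\{x\le\ell(v^*)+\epsilon\}\big]\,dx.\end{aligned} \tag{5.3}$$

**Proof.** For any random set $R\subseteq A$,
$$\begin{aligned}\mathbb E[|R|]&=\sum_{v\in A}\mathbb E\big[\mathbb I\{v\text{ is a local minimum}\}\cdot|R\cap\mathtt{LS}^{-*}(v)|\big]\\&=n\int_a^\infty\mathrm{pdf}_n(x)\,Q(x)^s\,\mathbb E_x\big[|R\cap\mathtt{LS}^{-*}(v)|\big]\,dx.\end{aligned}$$
The first equality holds because the basins partition $A$. The second is the law of total expectation: $\ell(v)$ has density $\mathrm{pdf}_n$, and given $\ell(v)=x$, all $s$ neighbors have loss at least $x$ with probability $Q(x)^s$.

Now let $R$ be the set being counted, and let $v$ be a local minimum of loss $x$. In (5.1), $R\cap\mathtt{LS}^{-*}(v)=\{v\}$. In (5.2), the intersection is the whole basin if $x\le a+\epsilon$, and is empty otherwise. In (5.3), the same holds with $\ell(v^*)$ in place of $a$. $\square$

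The proof uses no automorphisms of the graph. About the algorithm, it uses only that every starting point is sent to a local minimum and every local minimum to itself. The theorem therefore also holds, with the corresponding basins, for the variant that scans neighbors in random order and moves at the first improvement. To see this, draw the scanning order at every architecture in advance.

This completes the main result. The rest of the section concerns *independent losses*, meaning that the $\ell(v)$ are i.i.d., so that $Q(x)=\int_x^\infty\mathrm{pdf}_n(y)\,dy$. Complete proofs are in Appendix A. We first show that dropping the conditioning in (C2) gives an undercount on every graph, although the relative error vanishes as $\epsilon\to0$.

**Lemma 5.2.** *Assume independent losses and $Q(a+\epsilon)<1$. Let $T$ be the right side of (5.2), and let $T_0$ be the same expression with the preimage size conditioned only on $\ell(v)=x$. Then*
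$$Q(a+\epsilon)^s\,T\le T_0<T.$$

**Proof sketch.** Redrawing the neighbors of $v$ that lie below $x$ turns $v$ into a local minimum. This can only enlarge its full preimage, and it sometimes does so strictly.

Like the original theorem, Theorem 5.1 leaves the basin term unevaluated. For independent losses, that term is determined by the cost of a single run.

**Lemma 5.3.** *Assume independent losses, and let $K$ be the number of distinct architectures evaluated in a run from a uniformly random start. The law of $K$ depends only on the graph. The quantities in (5.2) and (5.3) equal, respectively,*
$$n\Big(1-\mathbb E\big[Q(a+\epsilon)^K\big]\Big)\qquad\text{and}\qquad n\int_a^\infty\mathrm{pdf}_n(x)\,\mathbb E\big[K\,Q(x)^{K-1}Q(x-\epsilon)^{n-K}\big]\,dx.$$
*Moreover, $\mathbb E_x[|\mathtt{LS}^{-*}(v)|]=\mathbb E[K\,Q(x)^{K-s-1}]$ for almost every $x$ with $\mathrm{pdf}_n(x)>0$.*

**Proof sketch.** A run returns the least loss it has seen, and its decisions depend only on ranks. Ranks are independent of sorted values, so given $K=k$, the output loss is distributed as the minimum of $k$ independent draws.

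## 6 Conclusion

The two formulas of White et al. follow from counting a set basin by basin and conditioning once. The same computation handles the realized global minimum and graphs without symmetry, and it identifies the conditional expectation that belongs in the formula. A natural next step is to evaluate that expectation for correlated losses, where the rank argument of Lemma 5.3 no longer applies.

## References

- I. Benjamini, R. Lyons, Y. Peres, and O. Schramm. Group-invariant percolation on graphs. *Geometric and Functional Analysis*, 1999.
- J. Franke and J. Krug. Evolutionary accessibility in tunably rugged fitness landscapes. arXiv:1203.4948, 2012.
- M. Jonckheere and M. Sáenz. Exact asymptotic characterisation of running time for approximate gradient descent on random graphs. arXiv:2105.04228, 2021.
- S. Kauffman and S. Levin. Towards a general theory of adaptive walks on rugged landscapes. *Journal of Theoretical Biology*, 1987.
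- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- S. Nowak and J. Krug. Analysis of adaptive walks on NK fitness landscapes with different interaction schemes. arXiv:1503.07796, 2015.
- G. Ochoa, M. Tomassini, S. Vérel, and C. Darabos. A study of NK landscapes' basins and local optima networks. *GECCO*, 2008. arXiv:0810.3484.
- H. A. Orr. A minimum on the mean number of steps taken in adaptive walks. *Journal of Theoretical Biology*, 2003.
- C. White, S. Nolen, and Y. Savani. Exploring the loss landscape in neural architecture search. *UAI*, 2021. arXiv:2005.02960.
- D. H. Wolpert and W. G. Macready. No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1997.

## A Details from Section 5

Throughout this appendix the losses are i.i.d. with a density. Hence they are almost surely distinct, and $0<Q(x)<1$ for almost every $x$ with $\mathrm{pdf}_n(x)>0$.

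**Proof of Lemma 5.2.** Fix $v$ and $x$ with $0<Q(x)<1$. Let $b_0$ be the expected size of $\mathtt{LS}^{-*}(v)$ given $\ell(v)=x$. Let $b$ be its expected size given also that $v$ is a local minimum. This additional event has conditional probability $Q(x)^s$, so $b_0\ge Q(x)^s\,b$.

To prove $b_0<b$, draw a landscape with $\ell(v)=x$. Then independently redraw each neighbor of $v$ whose loss is below $x$, using $\mathrm{pdf}_n$ conditioned to exceed $x$. The new landscape has the law that defines $b$.

Consider a run in the old landscape that visits $v$. Before arriving, it evaluates no loss below $x$, since otherwise its current loss would be below $x$ from then on. It therefore evaluates no redrawn architecture on the way, and it reaches $v$ in the new landscape too. So the full preimage cannot shrink.

With positive probability, all neighbors of $v$ are initially below $x$ and all remaining architectures other than $v$ are above $x$. The old full preimage is then $\{v\}$. After the redraw $v$ is the global minimum, so its full preimage contains all its neighbors. Hence $b_0<b$.

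Average $Q(x)^s\,b\le b_0<b$ over $v$, multiply by $n\,\mathrm{pdf}_n(x)Q(x)^s$, and integrate over $[a,a+\epsilon]$. The lower bound follows because $Q$ is nonincreasing. The upper bound stays strict because the interval has probability $1-Q(a+\epsilon)>0$. $\square$

**Proof of Lemma 5.3.** A run depends only on its start and on the ordering of the losses. That ordering is uniformly random, so the law of $K$ depends only on the graph.

Fix a start $u$. Let $S$ be the set of evaluated architectures, namely those visited and their neighbors, and let $Y=\ell(\mathtt{LS}^*(u))$. After each iteration the current architecture is the best one evaluated so far, so $Y=\min_{w\in S}\ell(w)$.

Fix a set $W\subseteq A$ of size $k$ with $\mathbb P(S=W)>0$. The event $S=W$ is determined by the ordering of the losses within $W$. Indeed, we can simulate the run from that ordering, reject if it requests a loss outside $W$, and otherwise check at termination whether it evaluated all of $W$.

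By exchangeability, the ordering within $W$ is independent of the sorted losses in $W$. The losses outside $W$ are independent of all those inside. Given $S=W$, it follows that $Y$ is distributed as the minimum of $k$ independent draws, with density $k\,\mathrm{pdf}_n(x)Q(x)^{k-1}$. It also follows that the other $n-k$ losses remain i.i.d. with density $\mathrm{pdf}_n$ and independent of $Y$.

We have $Y-\ell(v^*)\le\epsilon$ exactly when all losses outside $W$ are at least $Y-\epsilon$. Therefore
$$\mathbb P(Y-a\le\epsilon\mid S=W)=1-Q(a+\epsilon)^k,$$
$$\mathbb P(Y-\ell(v^*)\le\epsilon\mid S=W)=\int_a^\infty k\,\mathrm{pdf}_n(x)\,Q(x)^{k-1}Q(x-\epsilon)^{n-k}\,dx.$$
Multiplying by $\mathbb P(S=W)$ and summing over $W$ and $u$ gives the two displayed formulas of the lemma.

Finally, for a uniformly random start, we have shown that $Y$ has density $\mathrm{pdf}_n(x)\,\mathbb E[K\,Q(x)^{K-1}]$. Equation (5.2), which holds for every $\epsilon\ge0$, shows that it also has density $\mathrm{pdf}_n(x)\,Q(x)^s\,\mathbb E_x[|\mathtt{LS}^{-*}(v)|]$. These densities agree almost everywhere, and dividing by $\mathrm{pdf}_n(x)Q(x)^s$ gives the last claim. $\square$
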